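\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=30mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title[Exact parameter space of a finite-state stationary process]{Exact parameter space of a finite-state stationary process with long-range dependence and the limit of the fractional multinomial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee constructed, under a sufficient condition on the parameters, a stationary process on $\{0,1,\dots,m\}$ in which each nonzero state has its own Hurst index. We show that the process exists if and only if an explicit maximum over pairs of permutations of the states is at most one. Lee's condition, with equality allowed, describes exactly those processes of the family that are mixtures of independent trials with independent intensities. For $m$ identical states of fixed total probability, the largest admissible dependence coefficient has order $m^{1-2H}$, $1/\ln m$ or $1$ when the Hurst index $H$ is above, at or below $1/2$, whereas the earlier condition allows at most order $1/m$. If $m$ is part of the input, deciding whether the process exists is coNP-hard for every fixed rational $H$. We also find the joint limit law of the fractional multinomial distribution for all admissible parameters.
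\end{abstract}
\maketitle

\section{Introduction}

A stationary process has long-range dependence when its covariances are not summable. The standard example is decay like $n^{2H-2}$ with Hurst index $H\in(1/2,1)$, as in fractional Gaussian noise \cite{Man}. For a Gaussian process, positive definiteness of the covariance is the only condition for existence. For a process with finitely many states, prescribed correlations must also give nonnegative probability to every finite pattern. Deciding whether they can is the realizability problem \cite{KLS}.

For binary sequences, renewal theory supplies many examples. By a theorem of Kaluza \cite{Kal}, a bounded positive log-convex sequence starting from $1$ is a renewal sequence, and Zamparo \cite{Zam} used this to obtain binary processes with prescribed slowly decaying covariance. The generalized Bernoulli process of Lee \cite{Lee1} is a renewal process with renewal sequence $p+cn^{2H-2}$, $n\ge1$. It was extended to other covariance functions and to random fields in \cite{Lee3}.

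In \cite{Lee}, Lee combined $m$ generalized Bernoulli processes into one process $\{X_i\}$ with states $0,1,\dots,m$. The visits to a state $k\ne0$ form a renewal process with renewal sequence
\[
u_k(n)=p_k+c_kn^{2H_k-2},\qquad n\ge1 .
\]
Different nonzero states exclude each other at any one time, but they are independent when observed at disjoint sets of times. The law of the numbers of visits up to time $n$ is the fractional multinomial distribution. Put
\begin{equation}\label{phi}
\phi_k(a,b)=\frac{u_k(a)u_k(b)}{u_k(a+b)} .
\end{equation}
It is proved in \cite{Lee} that the process exists if
\begin{equation}\label{Q}
Q:=\sum_{k=1}^m\phi_k(1,1)<1 .
\end{equation}
To our knowledge, no weaker condition is known for $m\ge2$. Condition \eqref{Q} forces $\sum_kc_k<1$, so it leaves little dependence for each state when there are many states.

In this paper, we ask exactly when the $m$ renewal processes can be made exclusive and otherwise independent. The answer is that the process exists if and only if
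\begin{equation}\label{M}
M:=\max_{\sigma,\tau}\sum_{k=1}^m\phi_k(\sigma(k),\tau(k))\le1,
\end{equation}
where $\sigma$ and $\tau$ run over the permutations of $\{1,\dots,m\}$. For $m\geq2$ we have $M<Q$. The inequality $Q\le 1$ turns out to characterize something else, namely that the process is a mixture of independent trials whose $m$ intensities are independent processes.

The two conditions are far apart. If all states have the same parameters $H$, $p=\theta/m$ and $c$, with $\theta\in(0,1)$ fixed, then \eqref{Q} requires $c<1/m$. The true threshold has order $m^{1-2H}$ for $H>1/2$ and $1/\ln m$ for $H=1/2$, and it has a positive limit for $H<1/2$. For equal parameters with $H\ge1/2$ we evaluate $M$ in closed form. For unequal $c_k$, there is no test of existence that runs in polynomial time unless $\mathrm{P}=\mathrm{NP}$: the problem is coNP-hard, even when all nonzero states have the same probability and the same fixed rational Hurst index. Realizability is known to be hard for general tables of pair correlations \cite{Pit}. Here all correlations are given by an explicit stationary formula.

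Our proof of \eqref{M} builds on the decomposition used for Proposition 2.2 of \cite{Lee}. We write that decomposition as an exact recursion, and use the fact that the nearest visits to different states occur at different times.

Section 2 contains the existence criterion and the result on mixtures. Section 3 treats the size of the parameter space and the complexity of testing membership. In Section 4 we find the joint limit law of the fractional multinomial distribution, and Section 5 concludes. The longer proofs are collected in Section 6.

We keep the notation $S=\{0,1,\dots,m\}$, $S^0=\{1,\dots,m\}$ and ${\bf H},{\bf p},{\bf c}\in(0,1)^m$ of \cite{Lee}. We write $p_0=1-\sum_{k\in S^0}p_k$, $\beta_k=2-2H_k$ and $I_i^k=I_{\{X_i=k\}}$. The set of permutations of $S^0$ is $\Pi_m$, and $\zeta$ is the Riemann zeta function. Time is indexed by $\mathbb Z$, which makes no difference for a stationary process. A \emph{word} on a finite set $\Lambda\subset\mathbb Z$ is an element of $S^\Lambda$.

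\section{Existence of the finite-state stationary process}

For $A=\{i_0<i_1<\dots<i_n\}\subset\mathbb Z$ and $k\in S^0$, let
\[
L_k^*(A)=p_k\prod_{j=1}^nu_k(i_j-i_{j-1}),\qquad L_k^*(\emptyset)=1 .
\]

\begin{definition}
The parameters $({\bf H},{\bf p},{\bf c})$ are \emph{admissible} if there is an $S$-valued process $\{X_i,i\in\mathbb Z\}$ such that
\begin{equation}\label{law}
E\Big(\prod_{k\in S^0}\prod_{i\in A_k}I_i^k\Big)=\prod_{k\in S^0}L_k^*(A_k)
\end{equation}
for all pairwise disjoint finite sets $A_1,\dots,A_m\subset\mathbb Z$.
\end{definition}

We call the products on the left of \eqref{law} \emph{monomials}. The functions $1,I_i^1,\dots,I_i^m$ are a basis of the functions of $X_i$, so the monomials are a basis of the functions of finitely many coordinates. Hence, for any parameters, the right side of \eqref{law} defines a shift-invariant linear functional $\cE$ on these functions, with $\cE(1)=1$. Its value on the indicator of a word is the quantity ${\bf D}^*$ of \cite{Lee}. By Kolmogorov's theorem, the parameters are admissible exactly when $\cE$ is nonnegative on indicators of words. The process is then stationary and unique in law.

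Extend \eqref{phi} to $a,b\in\mathbb N\cup\{\infty\}$ by setting $u_k(\infty)=p_k$. Let $i\notin A$, and let $a$ and $b$ be the distances from $i$ to the nearest points of $A$ on its left and on its right, with the value $\infty$ if there is no such point. Then
\begin{equation}\label{insert}
L_k^*(A\cup\{i\})=\phi_k(a,b)L_k^*(A).
\end{equation}
The function
\begin{equation}\label{g}
-(\ln u_k)'(x)=\frac{\beta_k}{x+(p_k/c_k)x^{1+\beta_k}}
\end{equation}
is positive and strictly decreasing. Therefore $\phi_k$ is strictly decreasing in each variable.

Let $F$ be the indicator of a word $x$ on $\Lambda$, and let $i\notin\Lambda$ lie to the right of all zeros of $x$. For $\ell\in S^0$, let $a_\ell$ and $b_\ell$ be the distances from $i$ to the nearest letter $\ell$ of $x$ on the left and on the right. Let $O_\ell$ be the set of positions of zeros of $x$ in $(i-a_\ell,i)$. For $j\in O_\ell$, consider all words obtained from $x$ by changing into $\ell$ the zero at $j$ and any subset of the zeros to the right of $j$. Let $F_{\ell,j}$ be the sum of their indicators.

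\begin{prop}\label{rec}
For any parameters and any $\ell\in S^0$,
\[
\cE(FI_i^\ell)=\phi_\ell(a_\ell,b_\ell)\,\cE(F)-\sum_{j\in O_\ell}\Delta_{\ell,j}\,\cE(F_{\ell,j}),
\]
where $\Delta_{\ell,j}=\phi_\ell(i-j,b_\ell)-\phi_\ell(a_\ell,b_\ell)\ge0$.
\end{prop}

\begin{proof}
Let $G=F+\sum_{j\in O_\ell}F_{\ell,j}$. This function is obtained from $F$ by replacing each factor $I_t^0$, $t\in O_\ell$, with
\[
I_t^0+I_t^\ell=1-\sum_{k\in S^0,\,k\ne\ell}I_t^k .
\]
The right side does not contain $I_t^\ell$. Expand $G$ in monomials, and recall that $x$ has no zero to the right of $i$. In every monomial, the set $A_\ell$ contains $i-a_\ell$ and $i+b_\ell$, when these are finite, and no point between them. By \eqref{insert}, $\cE(GI_i^\ell)=\phi_\ell(a_\ell,b_\ell)\cE(G)$.

In the same way, in every monomial of $F_{\ell,j}$ the neighbors of $i$ in $A_\ell$ are $j$ and $i+b_\ell$. Hence $\cE(F_{\ell,j}I_i^\ell)=\phi_\ell(i-j,b_\ell)\cE(F_{\ell,j})$. Subtracting these identities from the first gives the formula. Since $i-j<a_\ell$, we have $\Delta_{\ell,j}\ge0$.
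\end{proof}

The next theorem is our main result.

\begin{thm}\label{main}
The following are equivalent.\\
i. The parameters $({\bf H},{\bf p},{\bf c})$ are admissible.\\
ii. $\cE$ is nonnegative on the indicators of words on $2m+1$ consecutive times.\\
iii. $M\le1$, that is, $\sum_{k\in S^0}\phi_k(\sigma(k),\tau(k))\le1$ for all $\sigma,\tau\in\Pi_m$.\\
When they hold, every word has positive probability if and only if $M<1$.
\end{thm}

\begin{proof}
Clearly {\it i} implies {\it ii}. Given $\sigma,\tau\in\Pi_m$, take the word on $\{-m,\dots,m\}$ that has $0$ at the origin and $k$ at the times $-\sigma(k)$ and $\tau(k)$. By \eqref{insert}, the value of $\cE$ on its indicator is
\begin{equation}\label{test}
\Big(1-\sum_{k\in S^0}\phi_k(\sigma(k),\tau(k))\Big)\prod_{k\in S^0}p_ku_k(\sigma(k)+\tau(k)).
\end{equation}
So {\it ii} implies {\it iii}.

Assume {\it iii}. We prove that $\cE$ is nonnegative on indicators of words by induction on the number of letters. A word without zeros has a positive value by \eqref{law}. Otherwise, let $i$ be the position of its last zero, and write its indicator as $FI_i^0$. Proposition \ref{rec} gives
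\begin{equation}\label{pos}
\cE(FI_i^0)=\Big(1-\sum_{\ell\in S^0}\phi_\ell(a_\ell,b_\ell)\Big)\cE(F)+\sum_{\ell\in S^0}\sum_{j\in O_\ell}\Delta_{\ell,j}\,\cE(F_{\ell,j}).
\end{equation}
By induction, $\cE(F)\ge0$ and $\cE(F_{\ell,j})\ge0$. The finite numbers among $a_1,\dots,a_m$ are distinct positive integers. Ranking the $a_\ell$ therefore gives $\sigma\in\Pi_m$ with $\sigma(\ell)\le a_\ell$ for all $\ell$. Likewise there is $\tau\in\Pi_m$ with $\tau(\ell)\le b_\ell$. By monotonicity,
\[
\sum_\ell\phi_\ell(a_\ell,b_\ell)\le\sum_\ell\phi_\ell(\sigma(\ell),\tau(\ell))\le M\le1 .
\]
Thus \eqref{pos} is nonnegative, and {\it i} follows. If $M<1$, the same induction gives strict positivity. If $M=1$, one of the numbers \eqref{test} is zero.
\end{proof}

We now identify the role of condition \eqref{Q}. Say that $\{X_i\}$ is a \emph{mixture with independent intensities} if its law can be produced as follows. There are mutually independent nonnegative processes $\{V_i^1\},\dots,\{V_i^m\}$ with $\sum_kV_i^k\le1$. Given these, the $X_i$ are independent, and $X_i=k$ with probability $V_i^k$ for $k\in S^0$.

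\begin{thm}\label{mix}
There is a mixture with independent intensities that satisfies \eqref{law} if and only if $Q\le1$.
\end{thm}

\begin{proof}
Suppose there is one, and let $v_k$ be the essential supremum of $V_2^k$. Independence gives $\sum_kv_k\le1$. Also,
\[
p_ku_k(1)^2=E(V_1^kV_2^kV_3^k)\le v_kE(V_1^kV_3^k)=v_kp_ku_k(2).
\]
Hence $\phi_k(1,1)\le v_k$, and $Q\le1$.

Conversely, let $Q\le1$ and $q_k=\phi_k(1,1)$, so that $q_k>p_k+c_k$. The function $\phi_k$ is homogeneous of degree one in $(p_k,c_k)$. By Theorem \ref{main} with $m=1$, the parameters $(H_k,p_k/q_k,c_k/q_k)$ are therefore admissible. Take independent binary processes $\{\eta_i^k\}$ with these parameters, and put $V_i^k=q_k\eta_i^k$. Then $\sum_kV_i^k\le Q\le1$ and $E\prod_{i\in A}V_i^k=L_k^*(A)$, which gives \eqref{law}.
\end{proof}

\begin{rem}
(a) For $m\ge2$, strict monotonicity gives $M<Q$. Multiplying $({\bf p},{\bf c})$ by a constant, we obtain parameters with $M<1<Q$ for every ${\bf H}$. The process then exists but is not a mixture with independent intensities.

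(b) For $m=2$, the process exists if and only if the three numbers
\[
\phi_1(1,1)+\phi_2(2,2),\qquad\phi_1(2,2)+\phi_2(1,1),\qquad\phi_1(1,2)+\phi_2(1,2)
\]
are at most one.

(c) The proofs of Theorems \ref{main} and \ref{mix} use the form of $u_k$ only to know that $\phi_k$ is non-increasing. Both theorems therefore hold for arbitrary positive log-convex sequences $u_k(1),u_k(2),\dots$ with limits $p_k>0$.
\end{rem}

\section{Size of the parameter space and complexity of admissibility}

We first bound $\phi_k$, dropping the index $k$. Let
\[
\psi(a,b)=a^{-\beta}+b^{-\beta}-(a+b)^{-\beta}.
\]

\begin{lem}\label{bounds}
For $a,b\ge1$,\\
i. $p+c\psi(a,b)\le\phi(a,b)\le p+c\psi(a,b)+c^2/p$,\\
ii. $\phi(a,b)\le p+c\,(1/a+1/b)^\beta\le p+c\max(1,2^{\beta-1})(a^{-\beta}+b^{-\beta})$.
\end{lem}

\begin{proof}
With $x=a^{-\beta}$, $y=b^{-\beta}$ and $z=(a+b)^{-\beta}$,
\[
\phi(a,b)=p+c(x+y-z)+\frac{c^2(x-z)(y-z)}{p+cz}.
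\]
The last term lies between $0$ and $c^2/p$, which gives {\it i}. Replacing its denominator by $cz$ gives $\phi\le p+cxy/z$, the first inequality in {\it ii}. The second follows from the subadditivity of $t^\beta$ for $\beta\le1$ and its convexity for $\beta\ge1$.
\end{proof}

Let $R=\max_{\sigma\in\Pi_m}\sum_kc_k\sigma(k)^{2H_k-2}$. By Lemma \ref{bounds}, $R<M-(1-p_0)\le4R$. So $R<p_0$ is necessary for admissibility and $4R\le p_0$ is sufficient. If all Hurst indices equal $H$ and $c_1\ge\dots\ge c_m$, then $R=\sum_kc_kk^{2H-2}$. By comparison, \eqref{Q} requires $\sum_kc_k<p_0$. For identical states we can be exact.

\begin{thm}\label{equal}
Suppose that all states in $S^0$ have the same parameters $H,p,c$, and let $u(n)=p+cn^{2H-2}$.\\
i. If $H\ge1/2$, the parameters are admissible if and only if
\[
\sum_{j=1}^mu(j)\,u(m+1-j)\le u(m+1).
\]
ii. Fix $H,\theta\in(0,1)$ and let $p=\theta/m$. The admissible values of $c$ form an interval $(0,c_m^*]$, and as $m\to\infty$,
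\[
c_m^*\sim\begin{cases}
\dfrac{1-\theta}{2^{2-2H}\zeta(2-2H)}&\text{if }H\in(0,1/2),\\[10pt]
\dfrac{1-\theta}{2\ln m}&\text{if }H=1/2,\\[8pt]
\gamma^*m^{1-2H}&\text{if }H\in(1/2,1),
\end{cases}
\]
where $\gamma^*$ is the unique positive root of
\begin{equation}\label{quad}
\theta^2+\frac{2\theta\gamma}{2H-1}+\frac{\Gamma(2H-1)^2}{\Gamma(4H-2)}\gamma^2=\theta+\gamma .
\end{equation}
\end{thm}

The quantity $R$ is the value of an ordinary assignment problem, whereas $M$ is the value of a three-dimensional one. The next theorem shows that the power-law form of $u_k$ does not make the latter easy.

\begin{thm}\label{hard}
Fix a rational $H\in(0,1)$. Consider the problem of deciding, given $m$ and rational $p,c_1,\dots,c_m\in(0,1)$, whether the parameters ${\bf H}=(H,\dots,H)$, ${\bf p}=(p,\dots,p)$ and ${\bf c}$ are admissible.\\
i. The problem is coNP-hard, even if all numerators and denominators are bounded by a polynomial in $m$.\\
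ii. For $H=1/2$, it is coNP-complete.
\end{thm}

\section{Limit of the fractional multinomial distribution}

Let $Y_k=\sum_{i=1}^nI_i^k$. The means and covariances of these counts were studied in \cite{Lee}. Each $Y_k$ with $k\in S^0$ counts renewals, so its own limit law comes from the theory of Feller \cite{Fel}; see also \cite{Zam} for binary sequences. The new point here is the joint law. When $Q>1$, Theorem \ref{mix} shows that there are no independent intensities from which to derive it. Nevertheless, the states with $H_k\ge1/2$ become independent in the limit.

Let $J=\{k\in S^0:H_k<1/2\}$, and define
\[
B_k(n)=\begin{cases}\sqrt n&\text{if }H_k<1/2,\\ \sqrt{n\ln n}&\text{if }H_k=1/2,\\ n^{1/(3-2H_k)}&\text{if }H_k>1/2.\end{cases}
\]

\begin{thm}\label{limit}
Fix admissible parameters. As $n\to\infty$, the vector $\big((Y_k-np_k)/B_k(n)\big)_{k\in S^0}$ converges in distribution to a vector $(Z_k)_{k\in S^0}$ with the following properties.\\
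i. $(Z_k)_{k\in J}$ is centered Gaussian, with
\[
var(Z_k)=p_k(1-p_k)+2p_kc_k\zeta(2-2H_k),\qquad cov(Z_k,Z_\ell)=-p_kp_\ell\quad(k\ne\ell).
\]
ii. If $H_k=1/2$, then $Z_k$ is centered Gaussian with variance $p_kc_k$. If $H_k>1/2$, then $Z_k$ is stable of index $3-2H_k$ and totally skewed to the left. For imaginary $\lambda$, with the principal branch of the power,
\[
E(e^{\lambda Z_k})=\exp\big(c_kp_k^{2-2H_k}\Gamma(2H_k-1)\lambda^{3-2H_k}\big).
\]
iii. The vector $(Z_k)_{k\in J}$ and the variables $Z_k$, $k\in S^0\setminus J$, are mutually independent.
\end{thm}

For $H_k>1/2$, the scale $B_k(n)$ is of smaller order than the standard deviation of $Y_k$, which has order $n^{H_k}$. The growing over-dispersion found in \cite{Lee} is thus produced by rare events.

\section{Conclusion}

The finite-state process of \cite{Lee} exists exactly when $M\le1$, and words of length $2m+1$ with a single zero decide the matter. The smaller region $Q\le1$ consists of the mixtures with independent intensities. With many identical states, the full region allows much stronger dependence, and its size changes order at $H=1/2$. With unequal coefficients, testing membership is coNP-hard. On the whole region, the fractional multinomial distribution has a limit made of a Gaussian block and independent Gaussian or stable coordinates. All these results concern the law \eqref{law}; they do not decide whether some other process has the same covariances when $M>1$.

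\section{Proofs}

\begin{lem}\label{sub}
If $0<\beta\le1$, then $\partial_a\partial_b\phi(a,b)\le0$ for all real $a,b>0$.
\end{lem}

\begin{proof}
Let $s=a+b$, $h(x)=x+(p/c)x^{1+\beta}$ and $g=\beta/h$. By \eqref{g},
\[
\frac{\partial_a\partial_b\phi}{\phi}=(g(a)-g(s))(g(b)-g(s))+g'(s).
\]
So we must show that
\begin{equation}\label{need}
\beta\,(h(s)-h(a))(h(s)-h(b))\le h(a)h(b)h'(s).
\end{equation}
Write $a=s\xi$ and $b=s\eta$, where $\xi+\eta=1$, and let $\rho=(p/c)s^\beta$. Since $\xi^\beta\ge\xi$,
\[
h(a)\ge s\xi(1+\rho\xi),\qquad h(s)-h(a)\le s\big(\eta+\rho(1-\xi^2)\big)=s\eta(1+\rho+\rho\xi).
\]
The same bounds hold for $b$ with $\xi$ and $\eta$ exchanged. Also, $h'(s)=1+(1+\beta)\rho\ge\beta(1+2\rho)$. Hence \eqref{need} follows from
\begin{align*}
(1+\rho+\rho\xi)(1+\rho+\rho\eta)&=(1+\rho)(1+2\rho)+\rho^2\xi\eta\\
&\le(1+\rho+\rho^2\xi\eta)(1+2\rho)=(1+\rho\xi)(1+\rho\eta)(1+2\rho).\qedhere
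\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
{\it i.} By Lemma \ref{sub}, if $a<a'$ and $b<b'$, then
\[
\phi(a,b)+\phi(a',b')\le\phi(a,b')+\phi(a',b).
\]
The states are identical, so we may take $\sigma$ to be the identity. Exchanging two adjacent values of $\tau$ that are in increasing order does not decrease the sum in \eqref{M}. After finitely many exchanges we reach $\tau(j)=m+1-j$. Therefore
\begin{equation}\label{closed}
M=\frac1{u(m+1)}\sum_{j=1}^mu(j)u(m+1-j),
\end{equation}
and the result follows from Theorem \ref{main}.

{\it ii.} Both $u(a)$ and $u(b)/u(a+b)$ increase strictly with $c$. So $M$ is a continuous, strictly increasing function of $c$. It equals $\theta$ at $c=0$ and exceeds $1$ at $c=1$. The admissible values thus form an interval $(0,c_m^*]$, with $M=1$ at $c_m^*$.

Let $H<1/2$, so that $\beta>1$, and fix $c$. Lemma \ref{bounds} {\it ii} gives $M\le\theta+c2^\beta\zeta(\beta)$. Taking $\sigma$ and $\tau$ to be the identity gives $M\ge\theta+\sum_{j=1}^m(\phi(j,j)-p)$. The terms of this sum are nonnegative, and the $j$th tends to $c2^\beta j^{-\beta}$ as $m\to\infty$. Hence $M\to\theta+c2^\beta\zeta(\beta)$ for every $c$, and monotonicity in $c$ gives the limit of $c_m^*$.

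Let $H=1/2$ and $h_m=\sum_{j=1}^m1/j$. Lemma \ref{bounds} and \eqref{closed} give
\[
\theta+c(2h_m-1)\le M\le\theta+2ch_m ,
\]
so $c_m^*\sim(1-\theta)/(2\ln m)$.

Let $H>1/2$, so that $\beta<1$, and take $c=\gamma m^{\beta-1}$ with $\gamma>0$ fixed. Then $u(j)=v(j/m)/m$, where $v(t)=\theta+\gamma t^{-\beta}$. The singularity of $v$ is monotone and integrable, so the Riemann sums in \eqref{closed} converge:
\[
M\to\frac1{v(1)}\int_0^1v(t)v(1-t)\,dt .
\]
This limit is the left side of \eqref{quad} divided by the right side. As $\theta^2<\theta$, equation \eqref{quad} has exactly one positive root $\gamma^*$. The limit is less than $1$ for $\gamma<\gamma^*$ and greater than $1$ for $\gamma>\gamma^*$. Hence $c_m^*\sim\gamma^*m^{\beta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
{\it i.} Yu, Hoogeveen and Lenstra \cite{YHL} proved that the following problem is strongly NP-complete; we use its formulation in \cite{Dav}. Given integers $d_1,\dots,d_r$ with sum $r(r+1)$, decide whether there are $s,t\in\Pi_r$ with $s(k)+t(k)=d_k$ for all $k$. We may assume $2\le d_k\le2r$. The nonnegative integer
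\[
\mu=\min_{s,t\in\Pi_r}\sum_{k=1}^r(s(k)+t(k)-d_k)^2
\]
is zero exactly when there is a solution. We construct parameters that are admissible exactly when $\mu\ge1$. Constants in $O(\cdot)$ depend only on $\beta=2-2H$.

\emph{Step 1: the weights.} Put
\[
\alpha_0=2-2^{-\beta},\quad\alpha_1=\beta(1-2^{-\beta-1}),\quad\alpha_2=\tfrac12\beta(\beta+1),\quad\alpha_3=2^{-\beta-3}\beta(\beta+1),
\]
and note that $0<\alpha_3<1$. Let $N=Kr^4$, where $K\ge2$ is a large integer depending only on $\beta$. Let $m=N+r$ and $W=(2m)^4$. Define
\[
w_k=1-\frac{2\alpha_3d_k}{\alpha_1N}\quad(k\le r),\qquad w_k=W\quad(r<k\le m).
\]
We call the first $r$ states light and the others heavy. For $K$ large, the light weights lie in $[1/2,1)$. We shall estimate
\[
\Psi=\max_{\sigma,\tau\in\Pi_m}\sum_{k=1}^mw_k\psi(\sigma(k),\tau(k)).
\]

\emph{Step 2: the heavy states.} For $a,b\in[1,m]$, the mean value theorem and $\beta<2$ give
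\[
\beta(2m)^{-4}\le-\partial_a\psi(a,b)=\beta\big(a^{-\beta-1}-(a+b)^{-\beta-1}\big)<\beta .
\]
Suppose that $k$ is light, $\ell$ is heavy and $\sigma(k)<\sigma(\ell)$. Exchanging these two values raises the term of $\ell$ by at least $\beta(\sigma(\ell)-\sigma(k))$, and lowers the term of $k$ by less. The same applies to $\tau$. So at a maximum, both permutations map the heavy states onto $\{1,\dots,N\}$, and the heavy and light states can be optimized separately. By convexity of $x^{-\beta}$, the heavy contribution is largest when all sums $\sigma(\ell)+\tau(\ell)$ equal $N+1$. It is then
\[
\Psi_1=W\Big(2\sum_{j=1}^Nj^{-\beta}-N(N+1)^{-\beta}\Big).
\]

\emph{Step 3: the light states.} These have $\sigma(k)=N+s(k)$ and $\tau(k)=N+t(k)$ with $s,t\in\Pi_r$. For $1\le x,y\le r$, Taylor's formula gives
\[
N^\beta\psi(N+x,N+y)=\alpha_0-\frac{\alpha_1(x+y)}N+\frac{\alpha_2(x^2+y^2)-\alpha_3(x+y)^2}{N^2}+O\Big(\frac{r^3}{N^3}\Big).
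\]
Multiplication by $w_k$ produces the cross term $2\alpha_3d_k(x+y)/N^2$. Completing the square,
\begin{align*}
w_kN^\beta\psi(N+x,N+y)={}&\alpha_0w_k-\frac{\alpha_1(x+y)}N+\frac{\alpha_2(x^2+y^2)+\alpha_3d_k^2}{N^2}\\
&-\frac{\alpha_3(x+y-d_k)^2}{N^2}+O\Big(\frac{r^3}{N^3}\Big).
\end{align*}
Set $x=s(k)$ and $y=t(k)$, and sum over $k\le r$. The terms in the first line on the right add up to a number that does not depend on $s$ and $t$, namely
\[
\Psi_2=\sum_{k=1}^r\Big(\alpha_0w_k-\frac{2\alpha_1k}N+\frac{2\alpha_2k^2+\alpha_3d_k^2}{N^2}\Big).
\]
The total error is $O(r^4/N^3)=O(K^{-1}N^{-2})$. Fix $K$ so that it is at most $\alpha_3/(8N^2)$. With $\Psi_0=\Psi_1+N^{-\beta}\Psi_2$ and $\delta=\alpha_3N^{-2-\beta}$, we obtain
\begin{equation}\label{Psi}
|\Psi-\Psi_0+\delta\mu|\le\delta/8 .
\end{equation}

\emph{Step 4: the parameters.} Let
\[
\epsilon=\frac{\delta}{16m^2W^2},\qquad c_k=\epsilon w_k,\qquad p=\frac{1-\epsilon(\Psi_0-\delta/2)}m .
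\]
Since $0<\psi<2$ and $\psi(1,1)>1$, we have $W\le\Psi\le2mW$. Also, $\delta\mu\le4r^3/N^2\le1$. By \eqref{Psi}, $0<\Psi_0-\delta/2<3mW$, and so $1/(2m)<p<1/m$. Lemma \ref{bounds} {\it i} now gives
\[
0\le M-mp-\epsilon\Psi\le m\epsilon^2W^2/p\le\epsilon\delta/8 .
\]
Together with \eqref{Psi}, this yields
\[
\big|M-1-\epsilon\delta(\tfrac12-\mu)\big|\le\epsilon\delta/4 .
\]
Thus $M\ge1+\epsilon\delta/4$ if $\mu=0$, and $M\le1-\epsilon\delta/4$ if $\mu\ge1$.

\emph{Step 5: rounding.} Replace $p$ and each $c_k$ by a rational number with relative error at most $\epsilon\delta/100$. The relative change in each $\phi_k(a,b)$, and hence in $M$, is at most $\epsilon\delta/25$. So the sign of $M-1$ is preserved. The numbers $p$, $c_k$ and $\epsilon\delta$ are all at least $m^{-O(1)}$, so denominators of size $m^{O(1)}$ suffice. Since $\beta$ is a fixed rational number, the approximations can be computed in polynomial time. By Theorem \ref{main}, the rounded parameters are admissible exactly when the given instance has no solution.

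{\it ii.} For $H=1/2$, the numbers $\phi_k(a,b)$ are rational. A pair $\sigma,\tau$ violating \eqref{M} is then a certificate of inadmissibility that can be checked in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
{\it i.} Since $u_k(n)\to p_k$, \eqref{law} shows that two monomials become uncorrelated when one of them is shifted to infinity. The process is therefore mixing, and in particular ergodic.

Let $\mathcal F_0$ be the $\sigma$-field generated by $\{X_i,i\le0\}$, and let $n\ge1$. If $F$ is the indicator of a word on nonpositive times, Proposition \ref{rec} applies with $i=n$, $a_k\ge n$ and $b_k=\infty$. It gives $E(FI_n^k)\le u_k(n)E(F)$; under \eqref{Q}, this is contained in Theorems 3.2 and 3.3 of \cite{Lee}. By martingale convergence,
\[
E(I_n^k-p_k\mid\mathcal F_0)\le c_kn^{-\beta_k}.
\]
The left side has mean zero, so its $L^1$ norm is at most $2c_kn^{-\beta_k}$. This is summable for $k\in J$.

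We use the following case of a theorem of Dedecker and Rio \cite{DR}. Let $\{\xi_n\}$ be a centered, square integrable, stationary ergodic sequence, adapted to a stationary filtration $\{\mathcal F_n\}$, such that $\sum_{n\ge1}\xi_0E(\xi_n\mid\mathcal F_0)$ converges in $L^1$. Then $n^{-1/2}\sum_{i=1}^n\xi_i$ converges to a centered Gaussian law with variance $\sum_{n\in\mathbb Z}cov(\xi_0,\xi_n)$.

This applies to $\xi_n=\sum_{k\in J}t_k(I_n^k-p_k)$ for any real $t_k$. By \eqref{law}, for $n\ne0$ and $k\ne\ell$ we have $cov(I_0^k,I_n^k)=p_kc_k|n|^{-\beta_k}$ and $cov(I_0^k,I_n^\ell)=0$, while $cov(I_0^k,I_0^\ell)=-p_kp_\ell$. The Cram\'er--Wold device gives the convergence of the coordinates in $J$ to the stated law.

{\it ii.} Fix $k$ with $\beta_k\le1$, and drop the index $k$. If $A$ lies to the left of $i$ and $A'$ to the right, then
\[
L^*(A\cup\{i\}\cup A')=L^*(A\cup\{i\})\,L^*(\{i\}\cup A')/p .
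\]
So the visits to the state form a delayed renewal process with renewal sequence $u$. Let $T_0$ be the time of the first visit after time $0$, and let $T_1,T_2,\dots$ be the subsequent iid inter-arrival times. For $\operatorname{Re}t>0$, the renewal equation gives
\[
E(e^{-tT_1})=1-\Big(1+\frac p{e^t-1}+cf(t)\Big)^{-1},\qquad f(t)=\sum_{n\ge1}n^{-\beta}e^{-nt}.
\]
The identity extends by continuity to small imaginary $t\ne0$. As $t\to0$ with $\operatorname{Re}t\ge0$, the standard expansion of the polylogarithm gives $f(t)=\Gamma(1-\beta)t^{\beta-1}+O(1)$ if $\beta<1$, and $f(t)=-\ln t+O(1)$ if $\beta=1$. In both cases $|f(t)|\to\infty$ and $tf(t)\to0$. Hence
\[
E(e^{-tT_1})=1-\frac tp+\frac c{p^2}t^2f(t)(1+o(1)),\qquad\ln E(e^{t(1/p-T_1)})\sim\frac c{p^2}t^2f(t).
\]
Take $t=p\lambda/B(n)$ with imaginary $\lambda\ne0$, and let $\nu\sim np$ be an integer. Then
\[
\ln E\exp\Big(\frac\lambda{B(n)}\sum_{j=1}^{\nu-1}(1-pT_j)\Big)\to
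\begin{cases}cp^\beta\Gamma(1-\beta)\lambda^{1+\beta}&\text{if }\beta<1,\\ pc\lambda^2/2&\text{if }\beta=1.\end{cases}
\]
So the normalized sum converges to the variable $Z$ of the theorem, which has a continuous distribution. For real $x$ and $\nu=\lceil np+xB(n)\rceil$,
\[
P(Y\ge\nu)=P(T_0+\dots+T_{\nu-1}\le n)=P\Big(\sum_{j=1}^{\nu-1}(1-pT_j)\ge\nu-1-np+pT_0\Big).
\]
This tends to $P(Z\ge x)$, since $T_0/B(n)\to0$.

{\it iii.} The idea is to observe different states at disjoint sets of times. Let $J'=S^0\setminus J$, let $n$ be large, and put $\epsilon_n=(\ln n)^{-1/2}$. Split $\{1,\dots,n\}$ at random into sets $\Lambda_k$, $k\in J'$, and a remaining set $\Lambda_*$. Each time is put in $\Lambda_k$ with probability $\pi_k=\epsilon_n$, independently of the other times and of $\{X_i\}$. For $k\in J$, set $\Lambda_k=\Lambda_*$ and $\pi_k=1-|J'|\epsilon_n$. Define
\[
\widehat Y_k=\frac1{\pi_k}\sum_{i\in\Lambda_k}(I_i^k-p_k),\qquad k\in S^0 .
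\]
For each $k$, the variables $\pi_k^{-1}I_{\{i\in\Lambda_k\}}-1$ are independent and centered. Therefore
\[
E\big(\widehat Y_k-(Y_k-np_k)\big)^2=np_k(1-p_k)(\pi_k^{-1}-1).
\]
This is $o(n)$ for $k\in J$ and $O(n\sqrt{\ln n})$ for $k\in J'$, so it is $o(B_k(n)^2)$ in all cases. By averaging, we can choose a nonrandom partition for each $n$ so that
\begin{equation}\label{approx}
\sum_{k\in S^0}B_k(n)^{-2}E\big(\widehat Y_k-(Y_k-np_k)\big)^2\to0 .
\end{equation}

For this partition, consider the family $\{I_i^k:i\in\Lambda_*,k\in J\}$ and the families $\{I_i^k:i\in\Lambda_k\}$, $k\in J'$. They involve disjoint sets of times and disjoint sets of states. By \eqref{law}, all their mixed moments factorize, so they are mutually independent. Hence the vector $(\widehat Y_k)_{k\in J}$ and the variables $\widehat Y_k$, $k\in J'$, are mutually independent. By \eqref{approx} and parts {\it i} and {\it ii}, each of them converges after normalization, so they converge jointly to the product of the limit laws. Applying \eqref{approx} once more proves the theorem.
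\end{proof}

\end{document}
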